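# Gaussian Belief Propagation Beyond Walk-Summability: A Sharp Spectral Perturbation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the convergence theorem for Gaussian loopy belief propagation from walk-summable models to a strictly larger convex cone of models. The key idea is to split the matrix of partial correlations as $R=R_1+R_2$, taking absolute values $\bar R_1$ in the first part only. For scalar variables and parallel updates, we show that the variances converge and the means converge to the true means whenever the spectral radii satisfy $\varrho(\bar R_1)+5\varrho(R_2)<1$. Walk-summability is the case $R_2=0$. The result holds on every finite graph, and no smaller constant than 5 has this property, even if $R_1$ is required to be an attractive tree.

## 1 Introduction

We study inference in Gaussian graphical models. Such a model is specified by an information matrix $J$ and a potential vector $h$. When $J$ has unit diagonal, $R=I-J$ is the matrix of partial correlations. Loopy belief propagation (LBP) estimates the mean and variance of each variable by passing messages along the edges of the graph. If it converges, its means are exact [3], so the main question is when it converges.

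Johnson, Malioutov and Willsky [1, 2] proved convergence in *walk-summable* models. These satisfy $\varrho(\bar R)<1$, where $\varrho$ is the spectral radius and the bar denotes element-wise absolute value. The same class arises from convex decompositions [4] and from graph covers [5]. Su and Wu [6, 7] obtained necessary and sufficient conditions for convergence. For the means, these involve the spectrum of a matrix built from the limiting variance messages, and so they test one model at a time. Other work treats general pairwise factorizations [8], vector-valued nodes [9, 10] and the fixed points of the variance equations [10], or modifies the algorithm [5, 11].

Walk-summability ignores all cancellation between walks. As a result, it can be destroyed on $p$ nodes by a dense perturbation of spectral norm $O(p^{-1/2})$. We show that LBP tolerates perturbations whose size does not depend on $p$. With scalar variables and parallel updates, it converges whenever $R=R_1+R_2$, with both parts symmetric and zero on the diagonal, and

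$$\varrho(\bar R_1)+\varrho(R_2)+2\varrho_\infty(R_2)<1. \tag{1}$$

Here $\varrho_\infty(R_2)\le 2\varrho(R_2)$ is the spectral radius on the computation tree. The two parts may share edges, and nothing is assumed about degrees, girth or randomness. The case $R_2=0$ is the main result of [1], while $\varrho(\bar R)$ can be arbitrarily large under (1).

Our theorem covers a convex cone of information matrices described by linear matrix inequalities. This cone contains the sum of any walk-summable matrix and any positive definite matrix of condition number below $1+1/\sqrt5$, whatever their relative size. We also show that (1) is optimal in the following sense. For $a,b\ge0$, the condition $\varrho(\bar R_1)+a\varrho(R_2)+b\varrho_\infty(R_2)<1$ guarantees convergence on all graphs if and only if $a\ge1$ and $a+2b\ge5$.

## 2 Preliminaries

A Gauss-Markov model (GMM) on a finite set $V$, with $|V|\ge2$, has density proportional to $\exp\{-\frac12x'Jx+h'x\}$. It is *valid* if $J\succ0$, and its mean is then $J^{-1}h$. We write $r_{ij}=-J_{ij}$ for $i\ne j$. Edges with $r_{ij}=0$ carry zero messages, so we may regard every pair of nodes as an edge. The model is *normalized* if $J_{ii}=1$ for all $i$, and *attractive* if all $r_{ij}\ge0$. It is walk-summable if $\varrho(\bar R)<1$ after normalization.

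**Belief Propagation** The message from $j$ to $i$ has two parameters, $\delta_{j\to i}$ and $m_{j\to i}$, which are $-\Delta J_{j\to i}$ and $\Delta h_{j\to i}$ in the notation of [1]. Both are zero at $n=0$. The estimated mean $\mu_i^{(n)}$ and variance $1/\gamma_i^{(n)}$ are defined by

$$\gamma_i^{(n)}=J_{ii}-\sum_{j\ne i}\delta^{(n)}_{j\to i},\qquad \gamma_i^{(n)}\mu_i^{(n)}=h_i+\sum_{j\ne i}m^{(n)}_{j\to i}. \tag{2}$$

All messages are updated in parallel:

$$\delta^{(n+1)}_{j\to i}=\frac{r_{ij}^2}{\gamma_j^{(n)}+\delta^{(n)}_{i\to j}},\qquad m^{(n+1)}_{j\to i}=r_{ij}\,\frac{\gamma_j^{(n)}\mu_j^{(n)}-m^{(n)}_{i\to j}}{\gamma_j^{(n)}+\delta^{(n)}_{i\to j}}. \tag{3}$$

These equations commute with rescaling of the variables. LBP is *well-posed* if all $\gamma_i^{(n)}>0$. The denominator in (3) equals $J_{jj}-\sum_{k\ne i,j}\delta^{(n)}_{k\to j}$. Hence, when LBP is well-posed, the $\delta^{(n)}_{j\to i}$ are non-decreasing in $n$ by induction. They are bounded by $J_{ii}$, so they converge.

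**Computation Trees** The $n$-step computation tree at $i$ is the tree of non-backtracking walks from $i$ of length at most $n$, with node and edge values copied from the model. The estimates (2) result from Gaussian elimination of this tree toward its root [1, 3]. A self-return walk at $i$ is *backtracking* if it lifts to a self-return walk at the root of a computation tree.

For a symmetric zero-diagonal matrix $W$, let $\varrho_\infty(W)$ be the supremum of the spectral radii of its copies on all computation trees. Let $\sigma(W)$ be the largest Euclidean norm of a row of $W$. We use the standard bound

$$\varrho_\infty(W)\le2\sigma(W)\le2\varrho(W). \tag{4}$$

To see it, write the copy of $W$ as $U+U'$, where each column of $U$ holds the weights from a node to its children. The columns have disjoint supports, so $\|U\|\le\sigma(W)$.

## 3 Split-Normalizable Gauss-Markov Models

In this section we define the class of models to which our theorem applies. We call $J$ *split-normalizable* if

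$$J=\sum_eJ_e+2A+D-W, \tag{5}$$

where each $J_e\succeq0$ is supported on the two nodes of edge $e$, the matrices $A$ and $D$ are diagonal and positive definite, and $W$ is a symmetric zero-diagonal matrix with

$$\varrho(D^{-1/2}WD^{-1/2})<1,\qquad \varrho_\infty(A^{-1/2}WA^{-1/2})<1. \tag{6}$$

The first condition says that $D\pm W\succ0$, so such a model is valid. The case $W=0$ is pairwise-normalizability, which is equivalent to walk-summability [2]. The second condition has a local form, which is a version of the variance criterion in [6].

**Lemma 1** *If $\varrho_\infty(A^{-1/2}WA^{-1/2})<1$, then there are numbers $\beta_{j\to i}\ge0$ and $\Gamma_i>0$ with*

$$A_i=\Gamma_i+\sum_{j\ne i}\beta_{j\to i},\qquad \beta_{j\to i}(\beta_{i\to j}+\Gamma_j)\ge W_{ij}^2. \tag{7}$$

*Conversely, the existence of such numbers implies $\varrho_\infty(A^{-1/2}WA^{-1/2})\le1$.*

*Proof.* Run LBP on $A-W$. For some $\eta>0$, every computation tree has information matrix $\succeq\eta I$, so its Schur complement $\gamma_i^{(n)}$ at the root is at least $\eta$. The limits of $\delta^{(n)}_{j\to i}$ and $\gamma^{(n)}_i$ then satisfy (7) with equality.

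Conversely, assign to each tree edge, with parent $i$ and child $j$, the positive semidefinite $2\times2$ block with diagonal $(\beta_{j\to i},\ \beta_{i\to j}+\Gamma_j)$ and off-diagonal $-W_{ij}$. The copy of $A-W$ is the sum of these blocks and a non-negative diagonal matrix. The same argument applies to $A+W$. $\diamond$

Since $D\pm W\succ0$ is an open condition, we can always move a little of $D$ into $A$. Split-normalizability is therefore equivalent to solvability of (5), (7) and $D\pm W\succ0$. These are homogeneous linear matrix inequalities, so the split-normalizable matrices form a convex cone.

**Proposition 1 (Split-Normalizable GMMs)** *The following are split-normalizable:*

*(i) $J=I-R_1-R_2$, where $R_1,R_2$ are symmetric with zero diagonal and satisfy (1). This includes the case $\varrho(\bar R_1)+5\varrho(R_2)<1$.*

*(ii) $J=J_1+J_2$, where $J_1$ is walk-summable and $J_2\succ0$ has condition number less than $1+1/\sqrt5$.*

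*Proof.* (i) Choose $\nu>\varrho(\bar R_1)$, $a>\varrho_\infty(R_2)$ and $d>\varrho(R_2)$ with $\nu+2a+d=1$. Take $A=aI$, $D=dI$ and $W=R_2$. The vector $v=(\nu I-\bar R_1)^{-1}\mathbf 1$ is positive and satisfies $\bar R_1v<\nu v$. Give edge $\{i,j\}$ the positive semidefinite block with off-diagonal $-(R_1)_{ij}$ and diagonal $(\bar R_1)_{ij}(v_j/v_i,\ v_i/v_j)$. These blocks sum to $\nu I-R_1$ up to a positive diagonal remainder, which we add to the blocks. The last assertion follows from (4).

(ii) The same construction writes $J_1$ as a sum of edge blocks. After multiplying $J$ by a scalar, we have $J_2=I+E$ with $\varrho(E)\le\kappa$ for some $0<\kappa<1/(1+2\sqrt5)$. Set

$$W=\operatorname{diag}(E)-E,\qquad \Gamma_i=g=2\kappa/\sqrt5,\qquad \beta_{j\to i}=W_{ij}^2/g,$$

and define $A$ by (7). Since $\sum_jW_{ij}^2\le\kappa^2-E_{ii}^2$,

$$2A_i+2|E_{ii}|\le 2g+\frac{2\kappa^2}{g}+2|E_{ii}|-\frac{2E_{ii}^2}{g}\le\frac{5g}2+\frac{2\kappa^2}g=2\sqrt5\,\kappa<1-\kappa.$$

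Thus $D_i=1+E_{ii}-2A_i$ exceeds $\kappa+|E_{ii}|$, which gives $D\pm W\succ0$. $\diamond$

*Example 1.* On $2k$ nodes, take any $R_1$ with $\varrho(\bar R_1)=.9$. Let $Q$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, which exists when $k$ is a power of two. Let $R_2=.019\begin{pmatrix}0&Q\\Q'&0\end{pmatrix}$. The model is split-normalizable for every such $k$, although $\varrho(\bar R)\ge.019\sqrt k-.9$ is unbounded.

## 4 Energy Calculations at Nodes and Edges

In this section we prove the local inequalities that take the place of absolute convergence of walk-sums. The plan is that of a dissipativity argument in control theory [12]. We write the value $\mu$ at a node as a sum of inputs $y$, give each input a share $\theta\in(0,1)$, and define its *energy*

$$\mathcal E_\theta(y,\mu)=\frac{1-\theta}{\theta}|y|^2-\frac{\theta}{1-\theta}|\mu-y|^2=\frac{|y|^2}{\theta}-\theta|\mu|^2-\frac{|y-\theta\mu|^2}{1-\theta}. \tag{8}$$

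Here $y$ and $\mu$ are complex. The total energy at a node is non-negative:

**Lemma 2** *If $\sum_p\theta_p=1$ and $\sum_py_p=\mu$, then $\sum_p\mathcal E_{\theta_p}(y_p,\mu)\ge0$.*

*Proof.* By Cauchy-Schwarz, $|\mu-y_p|^2\le(1-\theta_p)\sum_{q\ne p}|y_q|^2/\theta_q$. Multiply by $\theta_p/(1-\theta_p)$ and sum over $p$. The right side becomes $\sum_q(1-\theta_q)|y_q|^2/\theta_q$. $\diamond$

Next we show that suitable shares make the total energy on an edge non-positive. For the rest of this section, the edge has ends 1 and 2, the pair $(i,j)$ ranges over $(1,2)$ and $(2,1)$, and $r,W$ are real numbers. Let $\delta\ge0$ satisfy $\delta(1+\delta)=r^2$, and put $c=r/(1+\delta)$. Then

$$|c|<1,\qquad (1-c^2)r=c,\qquad(1-c^2)\delta=c^2. \tag{9}$$

Suppose that $w_i\ge0$, $\beta_i>0$, $0\le\Gamma_i<\frac12$ and $0<\theta_i<1$ satisfy

$$w_1w_2\ge(r-W)^2,\qquad\beta_i(\beta_j+\Gamma_j)\ge W^2,\qquad(1-2\Gamma_i)\theta_i=w_i+2\beta_i-\delta. \tag{10}$$

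Write $t=|W|$ and $k_i=|c-W|(1-\theta_i)+t\theta_i$.

**Lemma 3** *If (10) holds and $c\ge0$, then $\theta_i>ct$ and $(\theta_1-ct)(\theta_2-ct)\ge k_1k_2$.*

*Proof.* Let $b=\beta_j+\Gamma_j>0$. From $\theta_j<1$ we get $w_j+b<1+\delta-b$. By Cauchy-Schwarz, $(w_i+\beta_i)(w_j+b)\ge(|r-W|+t)^2\ge r^2$. Hence

$$w_i+\beta_i\ge\frac{r^2}{1+\delta-b}\ge\delta+c^2b.$$

It follows that $\theta_i\ge w_i+2\beta_i-\delta\ge c^2b+t^2/b\ge2ct$. As $\theta_i>0$, this proves the first claim.

For the second, write $\theta_i=\sin^2\alpha_i$ with $0<\alpha_i<\pi/2$. Choose $\psi_i\in[0,\alpha_i]$ with $\psi_1+\psi_2=\min(\alpha_1+\alpha_2,\pi/2)$. Put $S=\sin(\psi_1+\psi_2)$ and $P=(1-\theta_1)(1-\theta_2)$. Then

$$P\ge1-S^2,\qquad\theta_i\le1-P\le S^2. \tag{11}$$

Indeed, either $S=1$, or $\sqrt P=\cos\alpha_1\cos\alpha_2\ge\cos(\alpha_1+\alpha_2)=\sqrt{1-S^2}$.

By (10),

$$\theta_i+\delta=w_i+2\beta_i+2\Gamma_i\theta_i\ge w_i+2\beta_i\cos^2\psi_i+2(\beta_i+\Gamma_i)\sin^2\psi_i.$$

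Multiply these two inequalities and apply Cauchy-Schwarz, pairing $w_1$ with $w_2$ and each $\beta_i$ with $\beta_j+\Gamma_j$. This gives $(\theta_1+\delta)(\theta_2+\delta)\ge(|r-W|+2tS)^2$. Using (9),

$$\Phi_0:=\theta_1\theta_2-c^2P=(1-c^2)\big[(\theta_1+\delta)(\theta_2+\delta)-r^2\big]\ge(1-c^2)\big[(|r-W|+2tS)^2-r^2\big]. \tag{12}$$

Let $\Phi=(\theta_1-ct)(\theta_2-ct)-k_1k_2$. We show that $\Phi\ge0$ in three cases.

(a) $W\le0$. Here $k_i=c(1-\theta_i)+t$, and expansion gives

$$\Phi=\Phi_0-2ct-(1-c^2)t^2=\Phi_0-(1-c^2)\big[(r+t)^2-r^2\big].$$

This is non-negative by (12), since $|r-W|=r+t$.

(b) $0<W\le c$. Here $k_i=c(1-\theta_i)-t(1-2\theta_i)$, and

$$\Phi=\Phi_0+ct(4P-2)+t^2\big[c^2-(1-2\theta_1)(1-2\theta_2)\big].$$

Since $t\le c\le r$, (12) reads $\Phi_0\ge2ct(2S-1)+(1-c^2)t^2(2S-1)^2$. Both $(2S-1)^2$ and $(1-2\theta_1)(1-2\theta_2)$ are at most 1. With (11), we obtain

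$$\Phi\ge4ct(S+P-1)+t^2\big[(2S-1)^2-1\big]\ge4t(c-t)S(1-S)\ge0.$$

(c) $W>c$. Here $k_i=t-c(1-\theta_i)$, and

$$\Phi=\Phi_0+(1-c^2)\big[r^2-(r-t)^2\big]-2ct(\theta_1+\theta_2).$$

By (11) and (12), $\Phi\ge4(1-c^2)tS(|r-t|+tS)-4ctS^2$. This is non-negative because $|r-t|+tS\ge rS$ and $(1-c^2)r=c$. $\diamond$

**Lemma 4** *Assume (10). Let $z,\mu_i,m_i$ be complex numbers with $|z|\le1$ and $m_i=zc(\mu_j-m_j)$. Put $y_i=m_i-zW\mu_j$. Then $\mathcal E_{\theta_1}(y_1,\mu_1)+\mathcal E_{\theta_2}(y_2,\mu_2)\le0$.*

*Proof.* Negating $z,r,c,W$ together changes nothing, so assume $c\ge0$. If $c=W=0$, then $y=0$ and the claim is clear. We exclude this case, so that $k_1,k_2>0$.

Put $u_i=\mu_i-y_i$. Then $\mu_j-m_j=u_j-zW\mu_i$, and so

$$y_i=z(c-W)u_j-zWy_j-z^2cW(u_i+y_i).$$

Let $X$ be the $2\times2$ exchange matrix. Taking absolute values element-wise,

$$|y|\le T_1|u|+T_2|y|,\qquad T_1=|c-W|X+ctI,\quad T_2=tX+ctI.$$

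By Lemma 3, the positive numbers $\xi_1=k_2$ and $\xi_2=\theta_1-ct$ satisfy $k_j\xi_j+ct\xi_i\le\theta_i\xi_i$. In terms of $u^*_i=(1-\theta_i)\xi_i$ and $y^*_i=\theta_i\xi_i$, this says

$$T_1u^*+T_2y^*\le y^*.$$

Both entries of $T_1u^*$ are positive, so $T_2y^*<y^*$ and $\varrho(T_2)<1$. The matrix $T=(I-T_2)^{-1}T_1$ is therefore non-negative, and it is symmetric because it is a function of $X$. We have $|y|\le T|u|$ and $Tu^*\le y^*=\Lambda u^*$, where $\Lambda=\operatorname{diag}(\theta_i/(1-\theta_i))$.

The symmetric non-negative matrix $\Lambda^{-1/2}T\Lambda^{-1/2}$ does not increase either entry of the positive vector $\Lambda^{1/2}u^*$, so its norm is at most 1. Hence $\|\Lambda^{-1/2}y\|\le\|\Lambda^{1/2}u\|$, which is the claim. $\diamond$

## 5 Analysis of Loopy Belief Propagation

We first prove that LBP converges in split-normalizable models. We then construct models just outside condition (1) in which the variances converge but the means do not.

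### 5.1 LBP in split-normalizable models

From each message we subtract the direct contribution of $W$, and we collect these contributions into one extra input at each node. The extra inputs depend on $W$ only through a matrix-vector product, so their cancellations are retained. What is left on each edge is controlled by Lemma 4. This gives the main theorem.

**Proposition 2 (Convergence of LBP for split-normalizable GMMs)** *If $J$ is split-normalizable, then LBP (2)–(3) is well-posed and all messages converge, for every $h$. The means converge to $J^{-1}h$. The variances converge to finite limits, which in a normalized model are the walk-sums over the backtracking self-return walks at each node. In particular, this holds under (1).*

*Proof.* Let $w_{j\to i}=(J_{\{i,j\}})_{ii}$. By (5) and Lemma 1,

$$J_{ii}=\sum_{j\ne i}(w_{j\to i}+2\beta_{j\to i})+2\Gamma_i+D_i,\qquad w_{j\to i}w_{i\to j}\ge(r_{ij}-W_{ij})^2. \tag{13}$$

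By decreasing $D$ slightly, we may assume that all $\beta_{j\to i}>0$.

*Variances.* We claim that $\delta^{(n)}_{j\to i}\le w_{j\to i}+\beta_{j\to i}$ for all $n$. This holds at $n=0$. If it holds at step $n$, then $\gamma_i^{(n)}\ge D_i$, and the denominator in (3) is at least $w_{i\to j}+\beta_{i\to j}+\Gamma_j$. By (7), (13) and Cauchy-Schwarz,

$$(w_{j\to i}+\beta_{j\to i})(w_{i\to j}+\beta_{i\to j}+\Gamma_j)\ge r_{ij}^2,$$

so the claim holds at step $n+1$. Thus LBP is well-posed, $\delta^{(n)}_{j\to i}\to\delta_{j\to i}$, and $\gamma_i^{(n)}\to\gamma_i>0$.

All pivots in the elimination of a computation tree are positive. Each tree is therefore valid, and hence walk-summable [1, Proposition 1]. In a normalized model, $1/\gamma_i^{(n)}$ is then the sum, over self-return walks at the root, of the product of edge weights along the walk. These products are non-negative, so the sums increase to the sum over all backtracking self-return walks.

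*Shares.* Rescale the variables so that all $\gamma_i=1$. With the corresponding rescaling of the splitting, (6), (7) and (13) are preserved. The fixed-point equations are now

$$\delta_{j\to i}(1+\delta_{i\to j})=r_{ij}^2=\delta_{i\to j}(1+\delta_{j\to i}),$$

so $\delta_{j\to i}=\delta_{i\to j}=:\delta_{ij}$. Put $c_{ij}=r_{ij}/(1+\delta_{ij})$. By (2) and (13),

$$1-2\Gamma_i=D_i+\sum_{j\ne i}(w_{j\to i}+2\beta_{j\to i}-\delta_{ij}),$$

and every term on the right is positive. Hence $\Gamma_i<\frac12$, and the shares

$$\theta_{j\to i}=\frac{w_{j\to i}+2\beta_{j\to i}-\delta_{ij}}{1-2\Gamma_i},\qquad\theta^0_i=\frac{D_i}{1-2\Gamma_i}\ge D_i$$

lie in $(0,1)$ and sum to 1 at each node. Conditions (10) hold on every edge.

*Stability.* The second update in (3) is affine in $m$, and its linear part converges to the matrix $B$ given by

$$(Bm)_{j\to i}=c_{ij}\sum_{k\ne i,j}m_{k\to j}.$$

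Suppose that $\varrho(B)\ge1$. Then $m=zBm$ for some complex $m\ne0$ and $|z|\le1$. With $\mu_i=\sum_jm_{j\to i}$, this reads $m_{j\to i}=zc_{ij}(\mu_j-m_{i\to j})$. If $\mu=0$, then $m_{j\to i}=z^2c_{ij}^2m_{j\to i}$, which forces $m=0$. So $\mu\ne0$.

Define the inputs at node $i$ by

$$y_{j\to i}=m_{j\to i}-zW_{ij}\mu_j,\qquad y_i^0=z(W\mu)_i.$$

They sum to $\mu_i$. By Lemma 2, the total energy of all inputs at all nodes is non-negative. By Lemma 4, the two inputs belonging to any edge have non-positive total energy. Using the second expression in (8) and $\theta_i^0\ge D_i$, we obtain

$$0\le\sum_i\mathcal E_{\theta^0_i}(y^0_i,\mu_i)\le\|D^{-1/2}W\mu\|^2-\|D^{1/2}\mu\|^2.$$

The right side is negative by (6). This contradiction shows that $\varrho(B)<1$.

*Means.* The limiting affine update has a unique fixed point $m^*$. Choose a norm with $\|B\|<1$ and a number $q$ with $\|B\|<q<1$. Since the coefficients of the update converge, for large $n$ we have $\|m^{(n+1)}-m^*\|\le q\|m^{(n)}-m^*\|+o(1)$. Hence $m^{(n)}\to m^*$.

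The limiting means satisfy $\mu_i^*=h_i+\sum_jm^*_{j\to i}$ and $m^*_{j\to i}=c_{ij}(\mu^*_j-m^*_{i\to j})$. Solving the two equations on each edge and using (9) gives $m^*_{j\to i}=r_{ij}\mu^*_j-\delta_{ij}\mu^*_i$. Since $J_{ii}=1+\sum_j\delta_{ij}$, we get $J\mu^*=h$, in agreement with [3]. $\diamond$

*Example 2.* Combine a walk-summable prior $J_1$ on $p$ variables with measurements of $Hx$ in white Gaussian noise of variance $\nu$. The posterior information matrix is $J=J_1+H'H/\nu$. Let $H$ be $120p\times p$ with independent standard normal entries. By the limits of the extreme eigenvalues of sample covariance matrices [13], the condition number of $H'H$ tends in probability to

$$\left(\frac{\sqrt{120}+1}{\sqrt{120}-1}\right)^2<1.443<1+1/\sqrt5.$$

So, with probability tending to one, LBP on $J$ converges simultaneously for all walk-summable priors and all noise levels $\nu>0$.

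### 5.2 Sharpness of the condition

Our counterexamples live on the nodes of a tree of large degree. In that limit the means follow a two-step recursion, of the kind familiar from approximate message passing [14]. We first construct an unstable recursion of this form and then realize it by a GMM.

Fix numbers $s,\lambda$ with

$$0<s\le\lambda<1,\qquad s<\tfrac12,\qquad\lambda+4s>1. \tag{14}$$

Take integers $K\ge2$ and $L\ge1$, and let $N=L+K$. For a sequence $a_0,\dots,a_{N-1}$, let $[a]$ be the symmetric tridiagonal matrix indexed by $0,\dots,N$, with zero diagonal and $(k,k+1)$ entry $a_k$. Set $(\omega_k,\chi_k)=(L^{-2},0)$ for $0\le k<L$ and $(\omega_k,\chi_k)=(1,1)$ for $L\le k<N$, with $\omega_{-1}=\omega_N=0$. Put

$$v_k=\sqrt{\omega_{k-1}+\omega_k},\qquad\hat t_k=\frac{\omega_k}{v_kv_{k+1}},$$

so that $[\hat t\,]v=v$. For small $\epsilon>0$, define

$$t_k=(1-\epsilon)\hat t_k+\epsilon s\chi_k,\qquad\tau_k=(1-\epsilon)\hat t_k-\tfrac12\epsilon\lambda\chi_k.$$

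Finally, let $g_N=1$, $g_k=1-t_k^2/g_{k+1}$, $G=\operatorname{diag}(g_k)$, and

$$M(z)=G-z[\tau]+z^2(I-G).$$

**Lemma 5** *Under (14), one can choose $K$, $L$ and $\epsilon\in(0,1)$ so that all $g_k$ and $\tau_k$ are positive and $\det M(z_0)=0$ for some $0<|z_0|<1$.*

*Proof.* At $\epsilon=0$, downward induction gives $g_k=\omega_{k-1}/v_k^2$, which is positive except at $k=0$. So $g_1,\dots,g_N$ and all $\tau_k$ are positive for small $\epsilon$. Let $F$ have entries $F_{k+1,k}=t_k/g_{k+1}$ and zeros elsewhere. Then

$$G-z[t]+z^2(I-G)=(I-zF')G(I-zF). \tag{15}$$

At $\epsilon=0$ we have $F_{k+1,k}=v_{k+1}/v_k$. Thus $(I-F)v=v_0e_0+O(\epsilon)$, where $e_k$ is the $k$th coordinate vector and the error vanishes in coordinate 0. Evaluating the quadratic form (15) at $z=1$ on $v$ gives

$$g_0v_0^2+O(\epsilon^2)=v'(I-[t])v=\epsilon\|v\|^2(1-2s\alpha),\qquad\alpha=\frac1{\|v\|^2}\sum_{k=L}^{N-1}v_kv_{k+1}\le1.$$

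So $g_0>0$ for small $\epsilon>0$ as well.

Since $[\tau]=[t]-\epsilon(s+\lambda/2)[\chi]$ and $\det(I-zF)=1$, (15) gives

$$\det M(z)=\det\Big(G+\epsilon z(s+\tfrac\lambda2)(I-zF')^{-1}[\chi](I-zF)^{-1}\Big).$$

The off-diagonal entries of the matrix on the right are $O(\epsilon)$. Also, $(I-zF)^{-1}e_0$ tends to the vector with entries $z^kv_k/v_0$. As $\epsilon\to0$, it follows that $\epsilon^{-1}\det M(z)$ converges locally uniformly to a positive multiple of

$$f(z)=1-2s\alpha+\frac{2s+\lambda}{\|v\|^2}\sum_{k=L}^{N-1}v_kv_{k+1}z^{2k+2}.$$

Now let $L\to\infty$ with $K$ fixed. Then $\|v\|^2=2K+2/L$ and $\alpha\to\alpha_K=(K-2+\sqrt2)/K$. Locally uniformly in $\zeta$,

$$f(e^{\zeta/(2L)})\to1-2s\alpha_K+(2s+\lambda)\alpha_Ke^\zeta.$$

Choose $K$ with $(\lambda+4s)\alpha_K>1$. This limit then has a zero with $\operatorname{Re}\zeta<0$. By Hurwitz's theorem, $f$ has a zero in the open unit disk for some large $L$. By the same theorem, so does $\det M$ for small $\epsilon$. That zero is not 0, since $\det M(0)=\det G>0$. $\diamond$

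**Proposition 3 (Optimal constants)** *Let $a,b\ge0$. For symmetric zero-diagonal matrices $R_1,R_2$, consider the condition*

$$\varrho(\bar R_1)+a\varrho(R_2)+b\varrho_\infty(R_2)<1. \tag{16}$$

*(i) If $a\ge1$ and $a+2b\ge5$, then (16) implies the conclusions of Proposition 2 for $J=I-R_1-R_2$.*

*(ii) Otherwise, there is a valid model $J=I-R_1-R_2$ satisfying (16), with $R_1$ non-negative and supported on a tree, in which LBP is well-posed and the variances converge, but the means are unbounded for some $h$.*

*Proof.* (i) If $b\ge2$, then (16) clearly implies (1). If $b<2$, then (4) gives $(2-b)\varrho_\infty(R_2)\le(4-2b)\varrho(R_2)\le(a-1)\varrho(R_2)$, and again (16) implies (1).

(ii) Choose $s,\lambda$ satisfying (14) and $a\lambda+2bs<1$. If $a+2b<5$, take $s=\lambda$ slightly above $1/5$. If $a<1$, take $s$ small and $\lambda=1-2s$. Fix $K,L,\epsilon$ from Lemma 5. Below, asymptotic notation refers to $d\to\infty$ and is uniform in the iteration number $n$.

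*The model.* Let $V$ be the nodes of the complete $d$-ary tree with levels $0,\dots,N$. Let $\phi_k$ be the indicator of level $k$, scaled to unit norm. Let $U_k$ have entry $d^{-1/2}$ in position (child, parent) for each parent at level $k$, and zeros elsewhere. Then $U_k\phi_k=\phi_{k+1}$ and $U_k'\phi_{k+1}=\phi_k$.

Put $U=\sum_{k=L}^{N-1}U_k$, which has norm 1. Let $\Pi$ be the orthogonal projection that averages over siblings and fixes the root, and let $Q=I-\Pi$. Define

$$R_1=(1-\epsilon)\sum_{k=0}^{N-1}\hat t_k(U_k+U_k'),\qquad R_2=\epsilon s(UQ+QU')-\frac{\epsilon\lambda}2\sum_{k=L}^{N-1}(\phi_k\phi_{k+1}'+\phi_{k+1}\phi_k').$$

Both matrices couple only consecutive levels. The non-negative matrix $R_1$ has the positive eigenvector $\sum_kv_k\phi_k$, so $\varrho(\bar R_1)=1-\epsilon$.

Since $UQ=\Pi UQ$ maps the range of $Q$ into its orthogonal complement, the first term of $R_2$ has norm at most $\epsilon s$. It annihilates every $\phi_k$. The second term has norm at most $\epsilon\lambda$ and vanishes on the orthogonal complement of the $\phi_k$. Hence $\varrho(R_2)\le\epsilon\lambda$, so $R=R_1+R_2$ has $\varrho(R)<1$ and the model is valid. On the span of the $\phi_k$, $R$ acts as $[\tau]$.

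The non-zero entries of $U\Pi$ equal $d^{-3/2}$, with at most $d$ in a row and $d^2$ in a column. For $k\ge1$, the rows and columns of $\phi_k\phi_{k+1}'$ have norm at most $d^{-1/2}$. Therefore

$$R_2=\epsilon s(U+U')+Z,\qquad R=\sum_kt_k(U_k+U_k')+Z,\qquad\sigma(Z)=O(d^{-1/2}).$$

By (4), $\varrho_\infty(R_2)\le2\epsilon s+o(1)$, so (16) holds for large $d$. Moreover, for $i$ at level $k$, with $t_N=0$,

$$\max_j|r_{ij}|=O(d^{-1/2}),\qquad\sum_{j\text{ at level }k+1}r_{ij}^2\to t_k^2,\qquad\sum_{j\text{ at level }k-1}r_{ij}^2\to0. \tag{17}$$

*Variances.* The automorphisms of the rooted tree preserve $R$, so $\gamma^{(n)}_i$ depends only on the level $k$ of $i$. We write it as $\gamma_k^{(n)}$. Fix $\eta>0$ so small that the numbers $\tilde g_N=1-\eta$ and $\tilde g_k=1-\eta-t_k^2/\tilde g_{k+1}$ are all positive. For large $d$, (3), (17) and induction on $n$ give $\gamma_k^{(n)}\ge\tilde g_k$. So LBP is well-posed, the variances converge, and $\delta^{(n)}_{j\to i}=O(r_{ij}^2)$.

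It follows that $\gamma_N^{(n)}=1+o(1)$ and that $\gamma_k^{(n+1)}=1-t_k^2/\gamma^{(n)}_{k+1}+o(1)$ for $k<N$. Downward induction on $k$ gives

$$\gamma_k^{(n)}=g_k+o(1)\quad\text{for all }n\ge N-k. \tag{18}$$

*Means.* Take $h=\phi_N$. By symmetry, $\mu^{(n)}=\sum_kx_k^{(n)}\phi_k$. Set $x^{(n)}=0$ for $n<0$. Messages advance one level per step, so $x_k^{(n)}=0$ for $n<N-k$.

Substitute (3) repeatedly for the reverse message on each edge. This writes $m^{(n)}_{j\to i}$ as a sum over $\ell=1,\dots,n$, whose $\ell$th term is a multiple of $\mu_j^{(n-\ell)}$ for odd $\ell$ and of $\mu_i^{(n-\ell)}$ for even $\ell$. The coefficients are:

- $r_{ij}+O(|r_{ij}|^3)$ for $\ell=1$;
- $-\delta^{(n)}_{j\to i}+O(r_{ij}^4)$ for $\ell=2$;
- at most $(C|r_{ij}|)^\ell$ in absolute value for $\ell\ge3$, where $C=1/\min_k\tilde g_k$.

By (17), $\sum_{\ell\ge3}\max_i\sum_j(C|r_{ij}|)^\ell=o(1)$. Now sum over $j$ in (2), and bound the norm of each error matrix by its largest absolute row or column sum. By (18), we may replace $\gamma_k^{(n)}$ by $g_k$ wherever it multiplies a non-zero $x_k^{(n)}$ or $x_k^{(n-2)}$. For all $n\ge0$ we obtain

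$$Gx^{(n)}-[\tau]x^{(n-1)}+(I-G)x^{(n-2)}=e_N+y^{(n)},\qquad\|y^{(n)}\|\le\sum_{\ell\ge0}\kappa_\ell\|x^{(n-\ell)}\|, \tag{19}$$

where the $\kappa_\ell\ge0$ do not depend on $n$ and $\sum_\ell\kappa_\ell=o(1)$.

Suppose that the means are bounded in $n$ for each of infinitely many $d$. For these $d$, the series $X(z)=\sum_nx^{(n)}z^n$ and $Y(z)=\sum_ny^{(n)}z^n$ are analytic in the unit disk, and

$$X=X_*+M^{-1}Y,\qquad X_*(z)=\frac{M(z)^{-1}e_N}{1-z}.$$

Fix a circle about the origin, with radius between $|z_0|$ and 1, on which $M$ is invertible. In the $L^2$ norm on this circle, (19), Parseval's identity and Young's inequality give $\|Y\|\le o(1)\|X\|$. Hence $X\to X_*$ in this norm.

By Cauchy's theorem, the integral of $X$ against any polynomial around the circle is zero. The same then holds for the rational function $X_*$, which therefore has no pole inside the circle. But $M$ is tridiagonal, so coordinate 0 of $X_*$ is

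$$\frac{z^N\prod_k\tau_k}{(1-z)\det M(z)},$$

which has a pole at $z_0$. This contradiction shows that the means are unbounded for all large $d$. $\diamond$

Taking $b=0$ shows that 5 is the smallest constant $a$ for which $\varrho(\bar R_1)+a\varrho(R_2)<1$ guarantees convergence on all graphs.

## 6 Conclusion

We have extended the convergence theorem for walk-summable GMMs to the convex cone of split-normalizable models. We have also found the best graph-independent constants in the resulting perturbation bound. Split-normalizability is a sufficient condition, and we do not claim that it is necessary for an individual model. Our counterexamples have large degree, which leaves open the best constants for graphs of a given maximum degree. Another question is whether the edge inequality of Section 4 extends to vector-valued nodes.

## References

[1] J. Johnson, D. Malioutov, and A. Willsky. Walk-sum interpretation and analysis of Gaussian belief propagation. *NIPS*, 2005.

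[2] D. Malioutov, J. Johnson, and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Machine Learning Research*, 7:2031–2064, 2006.

[3] Y. Weiss and W. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13:2173–2200, 2001.

[4] C. Moallemi and B. Van Roy. Convergence of min-sum message passing for quadratic optimization. *IEEE Trans. Information Theory*, 55(5), 2009.

[5] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *J. Machine Learning Research*, 14, 2013.

[6] Q. Su and Y.-C. Wu. Convergence analysis of the variance in Gaussian belief propagation. *IEEE Trans. Signal Processing*, 62(19), 2014.

[7] Q. Su and Y.-C. Wu. On convergence conditions of Gaussian belief propagation. *IEEE Trans. Signal Processing*, 63(5), 2015.

[8] B. Li and Y.-C. Wu. Convergence of Gaussian belief propagation under general pairwise factorization: connecting Gaussian MRF with pairwise linear Gaussian model. *J. Machine Learning Research*, 20, 2019.

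[9] F. Kamper, S. Steel, and J. du Preez. On the convergence of Gaussian belief propagation with nodes of arbitrary size. *J. Machine Learning Research*, 21, 2020.

[10] Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

[11] J. Johnson, D. Bickson, and D. Dolev. Fixing convergence of Gaussian belief propagation. *ISIT*, 2009.

[12] J. Willems. Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

[13] Z. Bai and Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21(3), 1993.

[14] D. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *PNAS*, 106(45), 2009.
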